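# HOW FEW MIXED DEMONSTRATORS IDENTIFY AN EXECUTION CHANNEL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum-volume factorization separates commands from execution noise when demonstrator policies are sufficiently scattered. For $k\ge4$ commands, the DivLAM paper establishes this condition with $k(k-1)$ demonstrators, one for each ordered pair of commands, using probabilities $2/3$ and $1/3$. We determine how many are needed. Among these pair policies, the minimum is exactly $\lceil 5k/3\rceil$, except that $k=4$ and $k=6$ need one more. Among all policies whose probabilities are at most a fixed $\theta<1$, the minimum is $k+\Theta(\log k/\log\log k)$, and the coefficient of the second term lies asymptotically between 1 and 2 for every $\theta$. Recovery itself is cheaper than scattering. We give at most $k+7$ explicit policies, with no probability above $2/3$, for which minimum volume recovers every full-rank channel. All results concern exact frequencies and global minimizers.

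## 1 INTRODUCTION

A demonstrator chooses a *command*, and an *execution channel* turns it into a random movement. An observer sees only movement frequencies, which combine the demonstrator's preferences with the channel's noise. Several demonstrators who share one channel can make the two distinguishable (Schur, 2026).

If each demonstrator always issues the same command, $k$ demonstrators suffice. The question changes when all of them are *mixed*, so that none gives any command probability close to one. The standard guarantee in this case requires the policies to be *sufficiently scattered* (Huang et al., 2014; Fu et al., 2018). The DivLAM paper verifies that condition for the complete family of ordered pairs (Anonymous, 2026, Proposition A.2). With 100 commands, this family has 9,900 demonstrators.

We show that 167 of those demonstrators are already sufficiently scattered, and that no 166 are. We then remove the restriction to pairs and find the order of the necessary surplus over $k$. Finally, we show that the volume criterion can succeed with a bounded surplus, which sufficient scattering cannot. Table 1 summarizes these contributions. Section 3 states them, and Appendices A–C prove them.

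Table 1: **Numbers of demonstrators when no command has probability above $2/3$.** Here $k\ge7$ and $\Lambda=\log k/\log\log k$.

| Result | Policies | Guarantee | Sufficient | Necessary |
|---|---|---|---|---|
| Anonymous (2026) | Pairs | Scattering | $k(k-1)$ | $k$ |
| Theorem 1 | Pairs | Scattering | $\lceil5k/3\rceil$ | $\lceil5k/3\rceil$ |
| Theorem 2 | Any | Scattering | $k+(2+o(1))\Lambda$ | $k+(1-o(1))\Lambda$ |
| Theorem 3 | Any | Recovery | $k+7$ | $k+1$ |

## 2 BACKGROUND AND RELATED WORK

### 2.1 Frequencies and the recovery target

Let $\Pi\in\mathbb R^{k\times m}$ be column-stochastic, with column $\pi_e$ the policy of demonstrator $e$. Let $W\in\mathbb R^{k\times k}$ be a full-rank, row-stochastic channel. The population criterion is

$$\min_{W',\Pi'}\ \det(W'W'^\top)\quad\text{subject to}\quad W'^\top\Pi'=W^\top\Pi, \tag{1}$$

over row-stochastic $W'$ and column-stochastic $\Pi'$. We say that $\Pi$ *identifies the channel* if, for every such $W$, all global minimizers equal $(W,\Pi)$ up to a permutation of commands.

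Write $u_i$ for a coordinate vector and $\|\cdot\|$ for the Euclidean norm. Put $\mathcal K=\operatorname{cone}(\Pi)$ and $\mathcal C_k=\{x:\mathbf 1^\top x\ge\sqrt{k-1}\|x\|\}$. Their duals are $\mathcal K^*=\{y:\Pi^\top y\ge0\}$ and $\mathcal C_k^*=\{y:\mathbf 1^\top y\ge\|y\|\}$. The policies are *sufficiently scattered* if

$$\mathcal C_k\subseteq\mathcal K,\qquad \mathcal K^*\cap\partial\mathcal C_k^*=\{\alpha u_i:\alpha\ge0,\ i\in[k]\}. \tag{2}$$

The first requirement is the *inclusion clause*, and is equivalent to $\mathcal K^*\subseteq\mathcal C_k^*$. Sufficiently scattered policies identify the channel (Fu et al., 2018; Anonymous, 2026, Theorem A.1).

Call $y$ *interior* if $\mathbf 1^\top y>\|y\|$. A nonnegative vector is interior unless it lies on an axis. Thus (2) holds exactly when **every vector of $\mathcal K^*$ with a negative entry is interior**.

### 2.2 Related work and the number of demonstrators

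The closest constructions use every ordered pair. Before DivLAM, Lin et al. (2015) proved minimum-volume identification in hyperspectral unmixing from one two-component mixture per ordered pair. Huang et al. (2014) showed that scattering requires at least $k-1$ zeros in each row. Our general lower bound uses this fact, although counting zeros alone forces only a bounded surplus for fixed $\theta$.

Gillis & Luce (2024) test scattering by global optimization, including on random sparse matrices with $5k$ and $10k$ columns. Abdolali & Gillis (2021) obtain identification by a different criterion, from enough points on each facet. Recent work assumes scattering or a strengthening of it to prove robustness (Barbarino et al., 2025) and identification by other objectives (Vu Thanh & Gillis, 2026). We know of no earlier determination of the minimum for pair policies, and no earlier lower bound on $m-k$ that grows with $k$ at fixed $\theta$.

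## 3 DEMONSTRATOR COUNTS

### 3.1 The exact count for pair policies

A *pair policy* is $\frac23u_i+\frac13u_j$ with $i\ne j$.

**Theorem 1 (Pair policies).** *For $k\ge4$, the least size of a sufficiently scattered family of pair policies is $8$ if $k=4$, $11$ if $k=6$, and $\lceil5k/3\rceil$ otherwise.*

View each policy as an arc $i\to j$. A dual vector with one negative entry shows that twice the out-degree plus the in-degree is at least five at every vertex. A ring of directed triangles meets this bound everywhere. Appendix A proves that the ring is scattered and treats the other residues modulo three.

### 3.2 Scattering requires a slowly growing surplus

Let $m_\theta(k)$ be the least size of a sufficiently scattered family in which every probability is at most $\theta$.

**Theorem 2 (Arbitrary mixed policies).** *For every fixed $\theta\in(0,1)$, as $k\to\infty$,*

$$(1-o(1))\frac{\log k}{\log\log k}\ \le\ m_\theta(k)-k\ \le\ (2+o(1))\frac{\log k}{\log\log k}.$$

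*The lower bound needs only the inclusion clause and the average condition $m^{-1}\sum_e\max_i\pi_e(i)\le\theta$.*

This average is DivLAM's *identity-only accuracy*, which equals $2/3$ for pair policies.

For the lower bound, we represent demonstrators by points in dimension $m-k$. If that dimension is small, most points have close neighbors. Transferring weight between neighbors produces dual vectors, and inclusion then forces the policies to be almost orthogonal. Mixed policies with sparse rows cannot be that close to orthogonal.

For the upper bound, we divide the commands into blocks and assign one local policy to each command. A few additional policies distinguish the blocks through an error-correcting code.

### 3.3 Recovery requires only a bounded surplus

Let $k=3N$ with $N\ge2$, and index commands by $(\beta,g)\in[N]\times\mathbb Z_3$. Choose distinct weights $\omega_1,\dots,\omega_N\in[1,17/16]$. Consider the $k+3$ policies

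$$\tfrac23u_{\beta g}+\tfrac13u_{\beta,g+1}\quad(\beta\in[N],\ g\in\mathbb Z_3),\qquad \frac{\sum_\beta\omega_\beta u_{\beta g}}{\sum_\beta\omega_\beta}\quad(g\in\mathbb Z_3). \tag{3}$$

**Theorem 3 (Recovery).** *The family (3) identifies the channel. For every $k\ge4$, some family of at most $k+7$ policies with all probabilities at most $2/3$ identifies the channel. No family of at most $k$ such policies does.*

The first $k$ policies in (3) are cyclic. On their own, their mixing is absorbed into the recovered channel, as in DivLAM's negative example. Three more demonstrators remove this bias in all blocks at once. By Theorem 2, the resulting family violates the inclusion clause for large $k$.

## 4 DISCUSSION

Two gaps remain. The coefficient in Theorem 2 is determined only within a factor of two, and the count in Theorem 3 only within an additive constant. The construction for Theorem 2 also has large constants and is an asymptotic result. The families in Theorems 1 and 3 are explicit at every size.

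These counts describe designed policies and do not predict how many naturally occurring demonstrators suffice. Unlike the complete ordered-pairs family, our families need not have a uniform aggregate command prior. We make no claim about sampling error or local optimization.

## 5 CONCLUSION

The quadratic ordered-pairs family can be replaced by an optimal subfamily of linear size. With general mixed policies, scattering costs a surplus of order $\log k/\log\log k$ over the rank bound, while minimum-volume recovery at $\theta=2/3$ costs at most seven.

## A PAIR POLICIES: PROOF OF THEOREM 1

Write $E(y)=\sum_{i<j}y_iy_j$. A vector is interior exactly when its sum and $E(y)$ are both positive. Adding a member of $\mathcal C_k^*$, in particular a nonnegative vector, preserves this property.

Identify a family with its digraph. If $y\in\mathcal K^*$ and $y_i=-t<0$, then $y_j\ge2t$ at out-neighbors of $i$ and $y_j\ge t/2$ at in-neighbors. In particular, negative entries occupy pairwise nonadjacent vertices.

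### A.1 Local tests and the lower bound

A vertex has *type* $(a,b)$ if it has $a$ out-neighbors and $b$ other neighbors. Call it *admissible* if $(a,b)$ is coordinatewise at least one of $(3,0),(2,1),(1,3),(0,6)$.

**Lemma A.1 (One or two negative entries).**

1. *Every vertex of a scattered digraph is admissible.*
2. *If $y\in\mathcal K^*$ has exactly one negative entry, at an admissible vertex, then $y$ is interior.*
3. *If $y\in\mathcal K^*$ has exactly two negative entries, at admissible vertices of out-degree two with different out-neighborhoods, then $y$ is interior.*

*Proof.* The *star* of a vertex has entry $-1$ there, $2$ at its out-neighbors, $1/2$ at its other neighbors, and zero elsewhere. It belongs to $\mathcal K^*$, has sum $2a+b/2-1$, and has squared norm $4a+b/4+1$. It is interior for the four listed types. It is not interior for the maximal remaining types $(2,0),(1,2),(0,5)$. Monotonicity proves parts 1 and 2.

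For part 3, scale the negative entries to $-1$ and $-t$, with $t\le1$. The first vertex has two out-neighbors and a third neighbor. The second has an out-neighbor different from those two out-neighbors. After reordering,

$$y\ge(-1,-t,2,2,\max\{1/2,2t\},0,\dots,0).$$

At $t=0,1/4,1$, the sums on the right are $7/2,13/4,4$, and the squared norms are $37/4,149/16,14$. All three vectors are interior. Convexity covers the two intervals between them. □

Admissible types satisfy $2a+b\ge5$. Summing over vertices gives $3m\ge5k$.

For $k=4$, we have $a+b\le3$. Admissibility then forces $a\ge2$, so $m\ge8$.

For $k=6$, suppose $m=10$. Every type is then $(2,1)$ or $(1,3)$. The out-degrees sum to ten, so some vertex has type $(1,3)$. In its star, change the entry at its unique non-neighbor to $-1/4$. The result lies in $\mathcal K^*$, with squared sum $81/16$ and squared norm $93/16$. It is not interior, so $m\ge11$.

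### A.2 A ring of triangles

**Proposition A.2.** *For $n\ge3$, take triangles $A_j\to B_j\to C_j\to A_j$, $j\in\mathbb Z_n$, and add the arcs $A_j\to C_{j+1}$ and $B_j\to C_{j+1}$. These $5n$ policies on $3n$ commands are sufficiently scattered.*

*Proof.* Let $y\in\mathcal K^*$. For a triangle $T$, let $\sigma_T$ be its sum, $E_T$ the value of $E$ on its entries, and $t_T$ the magnitude of its negative entry, or zero if it has none.

When $t_T=t>0$, the entries are $(-t,P,Q)$ with $P\ge2t$ and $Q\ge t/2$. Using $(P-t/2)(Q-t/2)\ge0$ gives

$$\sigma_T\ge\tfrac32t_T,\qquad E_T\ge-\tfrac12t_T\sigma_T-\tfrac34t_T^2\ge-t_T\sigma_T. \tag{4}$$

These bounds also hold when $t_T=0$. For each $v\in T$ we have $\sigma_T\ge y_v-t_T/2$, and hence $\sigma_T\ge3y_v/4$. The arc $C\to A$ also gives $\sigma_T\ge y_A/2+y_B$.

Suppose $y$ has a negative entry. Scale its smallest entry to $-1$, and let $T_0$ be the triangle containing it. In each case below we choose a second triangle $T_1$ with $\sigma_1\ge3/4$. Let $\rho\ge0$ be the sum over all remaining triangles. Each of these has $t_T\le\min\{1,2\rho/3\}$, so

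$$E(y)\ge-\tfrac12\sigma_0-\tfrac34+E_1+\sigma_0\sigma_1+\rho\bigl(\sigma_0+\sigma_1-\min\{1,2\rho/3\}\bigr).$$

The right side increases with $\sigma_0$, and $\sigma_0\ge3/2$. Therefore

$$E(y)\ge E_1+\tfrac32(\sigma_1-1)+\rho\bigl(\tfrac32+\sigma_1-\min\{1,2\rho/3\}\bigr). \tag{5}$$

The last term is nonnegative and nondecreasing in $\rho$. Since $\mathbf 1^\top y>0$, it suffices to show that the right side of (5) is positive. Write $t=t_{T_1}$.

**The entry $-1$ is at $A_j$ or $B_j$.** Let $T_1$ be triangle $j+1$. Its $C$ entry is at least 2, so $\sigma_1\ge3/2$. If $t>0$, its negative vertex points to $C_{j+2}$, so $\rho\ge3t/2$. Thus

$$E(y)\ge-t\sigma_1+\tfrac34+\tfrac32t\sigma_1>0.$$

**The entry $-1$ is at $C_j$.** Let $T_1$ be triangle $j-1$. Its $A$ and $B$ entries $P,Q$ are at least $1/2$. If $t=0$, then $E_1\ge1/4$ and $\sigma_1\ge1$, which suffices.

Otherwise its $C$ entry is $-t$, so $P\ge\max\{1/2,2t\}$ and $\sigma_1=P+Q-t\ge3/4$. The $A$ and $B$ entries of triangle $j-2$ are at least $t/2$, giving $\rho\ge3t/4$. Hence

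$$E(y)\ge PQ-t(P+Q)+\tfrac32(\sigma_1-1)+\tfrac{3t}4\bigl(\tfrac32+\sigma_1-\tfrac t2\bigr).$$

This expression increases with $P$ and $Q$. At their lower bounds it equals

$$\tfrac14-\tfrac58t-\tfrac98t^2\quad(0\le t\le\tfrac14),\qquad -\tfrac34+\tfrac72t-\tfrac{13}8t^2\quad(\tfrac14\le t\le1).$$

Both pieces are concave, and the values at $t=0,1/4,1$ are $1/4$, $3/128$ and $9/8$. □

### A.3 Adding four commands with seven policies

A *cap* is a directed triangle whose three vertices all point to a fourth vertex, its *hub* $h$. It has six arcs. Let $y''$ be the restriction of a dual vector to a cap. There are two possibilities.

- If $y_h\ge0$, Lemma A.1 shows that $y''$ is nonnegative or interior.
- If $y_h<0$, scale to $y_h=-1$. Then $y''\ge z:=(-1,\frac12,\frac12,\frac12)$. For any vector $y'$ on the other vertices,

$$E(y',z)=E(y')+\tfrac12\mathbf 1^\top y'-\tfrac34. \tag{6}$$

**Lemma A.3.** *Adding a cap to a scattered digraph, together with one arc from its hub to an old vertex, preserves scattering.*

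*Proof.* Let $y=(y',y'')\in\mathcal K^*$ have a negative entry. The old part $y'$ is nonnegative or interior. If $y_h\ge0$, the same holds for $y''$, so $y$ is interior. If $y_h=-1$, then $\mathbf 1^\top y'\ge\|y'\|\ge2$ and $E(y')\ge0$. Thus (6) is positive. □

### A.4 The remaining sizes

The following digraphs cover $k=4,5,6,7$.

| $k$ | Arcs | $m$ |
|---|---|---|
| 4 | $i\to i+1$ and $i\to i+2$, modulo 4 | 8 |
| 5 | $1\to2\to3\to1$; $4\to1,2$; $5\to1,3$; $3\to4$; $2\to5$ | 9 |
| 6 | $1\to2\to3\to4\to5\to1$; $1\to3$; $6\to1$; $2,3,4,5\to6$ | 11 |
| 7 | Two caps sharing their hub | 12 |

In each, every vertex is admissible and there is no independent triple. Any two nonadjacent vertices have out-degree two and different out-neighborhoods. Lemma A.1 therefore proves scattering.

**Eight commands, fourteen arcs.** Take two caps, and direct each hub to a triangle vertex of the other cap. If either hub entry is nonnegative, the proof of Lemma A.3 applies with that cap as the old part. Otherwise scale the hub entries to $-1$ and $-t$, with $t\le1$. Then

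$$y\ge(-1,\tfrac12,\tfrac12,c,\ -t,\tfrac t2,\tfrac t2,2),$$

where $c=1/2$ for $t\le1/2$ and $c=1$ otherwise. In the first case the squared sum is $25/4$ and the squared norm is at most $49/8$. In the second they are $9$ and at most $8$.

**Ten commands, seventeen arcs.** Take directed triangles $ABC$ and $A'B'C'$ and a cap with hub $h$. Add the arcs $A,B\to C'$ and $C,A',B'\to h$. Let $y\in\mathcal K^*$ have a negative entry, and let $y'$ be its restriction to the two triangles.

Suppose $y_h\ge0$. If $y'\ge0$, the cap part is interior and we are done. Otherwise, replace the cap by one coordinate equal to its sum. This coordinate is at least $y_h$, and the replacement does not increase $E$. Treat it as a block with $t_T=E_T=0$, and repeat the proof of Proposition A.2 according to the position of the smallest entry:

- At $A$ or $B$, use the first case with $T_1=A'B'C'$.
- At $C$, $A'$ or $B'$, use the first case with $T_1$ the new coordinate.
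- At $C'$, use the second case with $T_1=ABC$.

In each instance, a negative vertex of $T_1$ points to $h$. Hence $\rho\ge2t$, which is enough for either case.

Suppose instead that $y_h=-1$. The entries at $C,A',B'$ are at least $1/2$. The vertices $A,B,C'$ are pairwise adjacent, so their entries have nonnegative sum and at most one is negative. Each of them is admissible within the two triangles. Thus $E(y')>0$ and $\mathbf 1^\top y'\ge3/2$, and (6) is positive.

**All other sizes.** Proposition A.2 covers the multiples of three from nine onward. Lemma A.3 then covers $k\equiv1\pmod3$ from thirteen onward. Applying it to the sizes $7,10,13,\dots$ covers $k\equiv2\pmod3$ from eleven onward. In each step the number of arcs is $\lceil5k/3\rceil$. This proves Theorem 1. □

## B ARBITRARY MIXED POLICIES: PROOF OF THEOREM 2

### B.1 A small surplus makes demonstrators interchangeable

Assume the inclusion clause and the average condition, and put $d=m-k$. Inclusion gives $\operatorname{rank}\Pi=k$.

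Each row of $\Pi$ has at most $D:=d+1$ nonzero entries (Huang et al., 2014). Indeed, if row $i$ had fewer than $k-1$ zeros, some $v\ne0$ with $v_i=0$ would be orthogonal to all columns vanishing in that row. Then $u_i\pm tv\in\mathcal K^*$ for small $t>0$. Adding the two inequalities of $\mathcal C_k^*$ would give $2\ge2\sqrt{1+t^2\|v\|^2}$.

In particular $d\ge1$, since $d=0$ would make every policy pure.

We use two published facts about convex bodies in $\mathbb R^d$.

- Every convex body $\Omega$ has an interior point $\omega$, its Santaló point, such that the polar of $\Omega-\omega$ has centroid zero (Schneider, 2014, Section 10.5).
- If a convex body $H$ has centroid zero, then $\operatorname{vol}(H\cap-H)\ge2^{-d}\operatorname{vol}H$ (Milman & Pajor, 2000).

**Lemma B.1 (Transfers within classes).** *Let $0<\varepsilon<1$. There is a positive column rescaling $P=(p_e)$ of $\Pi$ with $P\mathbf 1=\mathbf 1$, and a partition of $[m]$ into at most $(10/\varepsilon)^d$ classes, each with one representative. There are also vectors $y^e$, $e\in[m]$, such that:*

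1. *For non-representatives $e,f$, the product $\langle y^e,p_f\rangle$ is one if $e=f$ and zero otherwise.*
2. *For every row $i$ and every map $\tau:[m]\to[m]$ sending each class into itself,*

$$\Bigl\|\sum_eP_{ie}\,y^{\tau(e)}\Bigr\|\le\frac1{1-\varepsilon}. \tag{7}$$

*Proof.* The vector $\mathbf 1$ lies in the interior of $\mathcal K$. Hence $\Omega=\{\omega\ge0:\Pi\omega=\mathbf 1\}$ contains a strictly positive vector and is a $d$-dimensional polytope. Its Santaló point $\omega$, taken in its affine hull, is strictly positive. Set $P=\Pi\operatorname{diag}(\omega)$.

We pass to a Gale transform. Let $z_e$ be the rows of a matrix whose columns form a basis of $\ker\Pi$, and put $b_e=-z_e/\omega_e$. The row space of $P$ is

$$\Bigl\{x\in\mathbb R^m:\sum_ex_eb_e=0\Bigr\}. \tag{8}$$

In these coordinates, $\Omega-\omega=\{t:\langle b_e,t\rangle\le1\text{ for all }e\}$. This set is bounded, so its polar is $H=\operatorname{conv}\{b_e\}$, which has centroid zero.

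Use the norm with unit ball $H_0=H\cap-H$. Choose a maximal set $R$ of indices whose points have pairwise distances greater than $\varepsilon/2$. The sets $b_r+(\varepsilon/4)H_0$ are disjoint and lie in $(1+\varepsilon/4)H$. Therefore $|R|\le(2+8/\varepsilon)^d\le(10/\varepsilon)^d$. Assign each index to a representative in $R$ within distance $\varepsilon/2$. Differences within a class then lie in $\varepsilon H$.

We have $H\subseteq\operatorname{conv}\{b_r:r\in R\}+\varepsilon H$. Comparing support functions gives

$$(1-\varepsilon)H\subseteq\operatorname{conv}\{b_r:r\in R\}. \tag{9}$$

Thus the $b_r$ span $\mathbb R^d$, and any assignment of coordinates outside $R$ extends to a vector in (8). It follows that the columns $p_e$, $e\notin R$, are linearly independent. Let $y^e$ be their dual basis within their span, and put $y^r=0$ for $r\in R$.

Given $i$ and $\tau$, move the mass $P_{ie}$ from $e$ to $\tau(e)$ for every $e$. The resulting probability vector $x'$ satisfies

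$$-\sum_fx'_fb_f=\sum_eP_{ie}(b_e-b_{\tau(e)})\in\varepsilon H.$$

By (9), adding total mass $\varepsilon/(1-\varepsilon)$ on $R$ produces a nonnegative vector $x$ in (8). Write $x=P^\top y$. Then $y\in\mathcal K^*$, so

$$\|y\|\le\mathbf 1^\top y=\mathbf 1^\top x=\frac1{1-\varepsilon}.$$

The vector in (7) is the orthogonal projection of $y$ onto the span of the non-representative columns. □

### B.2 Interchangeable policies are almost orthogonal

Put $a_e=\pi_e/\|\pi_e\|$, with coordinates $a_{ie}$. For $e\in G\subseteq[m]$, let $\delta_e$ be the distance from $a_e$ to $\operatorname{cone}\{a_f:f\in G\setminus\{e\}\}$.

**Lemma B.2.** *For every integer $J\ge8$, there is a set $G$ omitting at most $3J(10J)^d$ indices such that, with $\eta=8/J$,*

$$\sum_{e\in G}a_{ie}^2\le1+\eta\quad(i\in[k]),\qquad \sum_{e\in G}\delta_e^{-2}\le(1+\eta)k. \tag{10}$$

*Proof.* Apply Lemma B.1 with $\varepsilon=1/J$. In each class, order the non-representatives by decreasing $\|p_e\|$. Cut the list into consecutive groups of size $J$, leaving fewer than $J$ indices over. Let $G$ be the union of the groups that are neither first nor last in their class. At most $3J$ indices per class are omitted.

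For $e$ in a group $S$, define

$$v^e=y^e-\frac1J\sum_{f\in S}y^f,\qquad V_S=\frac1J\sum_{e\in S}\|v^e\|^2.$$

Then $\langle v^e,p_e\rangle=1-\varepsilon$, and $\langle v^e,p_f\rangle\le0$ for every other non-representative $f$.

If $S$ has a next group $S^+$, send each $e\in S$ independently to a uniform element of $S^+$. Fix all other indices. The second moment of the vector in (7) bounds its variance, so

$$\sum_{S\text{ not last}}\ \sum_{e\in S}P_{ie}^2V_{S^+}\le(1-\varepsilon)^{-2}. \tag{11}$$

By Cauchy–Schwarz and the ordering, $V_{S^+}\ge(1-\varepsilon)^2/\|p_e\|^2$ for $e\in S$. Since $(1-\varepsilon)^{-4}\le1+8\varepsilon$, the first bound in (10) follows.

Summing (11) over $i$ and using the ordering again gives

$$\sum_{f\in G}\|p_f\|^2\|v^f\|^2\le k(1-\varepsilon)^{-2}.$$

For $f\in G$ and $w$ in the cone of the other $a_e$, $e\in G$, we have $\langle v^f,a_f-w\rangle\ge(1-\varepsilon)/\|p_f\|$. Hence $\delta_f^{-1}\le\|p_f\|\|v^f\|/(1-\varepsilon)$, which proves the second bound. □

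### B.3 Mixed policies with sparse rows must overlap

**Lemma B.3.** *Let $0<\gamma\le1$ and $\eta>0$. Suppose that nonnegative unit vectors $a_e\in\mathbb R^k$, $e\in G$, satisfy (10), and that each coordinate is nonzero in at most $D$ of them. Suppose also that*

$$|G|\ge(1-\eta)k,\qquad \sum_{e\in G}\bigl(\min\{\|a_e\|_1,2\}-1\bigr)\ge\gamma k.$$

*Then $\eta\ge c/(D\log^2(2D))$, where $c>0$ depends only on $\gamma$.*

*Proof.* Constants $c,C$ below depend only on $\gamma$. We may assume $\eta\le\gamma/(12D)$. Put $n_i=\sum_{e\in G}a_{ie}^2$. Then $|G|=\sum_in_i\le2k$.

The nonnegative numbers $1+\eta-n_i$ sum to at most $2\eta k$. Hence at most $4\eta k$ rows have $n_i<1/2$.

Call an entry *minor* if $n_i-a_{ie}^2\ge1/4$, and *major* otherwise. Let $M_i$ be the sum of the major entries in row $i$. A row with $n_i\ge1/2$ has at most one major entry, so $M_i^2\le1+\eta$. In the other rows, $M_i^2\le D/2$. Thus

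$$\sum_iM_i^2\le(1+3\eta D)k\le2k,\qquad \sum_iM_i\le(1+2\eta D)k.$$

**Many columns have substantial minor entries.** Let $\ell_f$ and $\mu_f$ be the sum and the sum of squares of the minor entries in column $f$. Then

$$\sum_f\min\{\ell_f,2\}\ge|G|+\gamma k-\sum_iM_i\ge\tfrac34\gamma k.$$

So at least $\gamma k/4$ columns have $\ell_f\ge\gamma/8$. At most $\gamma k/8$ columns have more than $8D/\gamma$ nonzero entries. By Cauchy–Schwarz, at least $\gamma k/8$ columns therefore satisfy $\gamma^3/(512D)\le\mu_f\le1$.

Splitting this interval dyadically gives a set $F\subseteq G$ and a number $\mu\ge c/D$ with

$$|F|\ge ck/\log(2D),\qquad \mu\le\mu_f\le2\mu\quad(f\in F).$$

**These columns shorten the distances $\delta_e$.** Put $r_i=\sum_{f\in F}a_{if}$ and $\Delta_f=\sum_ia_{if}r_i$, which is positive for $f\in F$. Separating major and minor entries gives

$$\sum_{f\in F}\Delta_f=\sum_ir_i^2\le2\sum_iM_i^2+2D\sum_{f\in F}\mu_f\le CD\mu k. \tag{12}$$

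As in the classical Schur test, rowwise Cauchy–Schwarz gives $\|\sum_{f\in F}t_fa_f\|^2\le\sum_{f\in F}t_f^2\Delta_f$. For $e\in G$, take $t_f=\langle a_e,a_f\rangle/\Delta_f\ge0$ on $F\setminus\{e\}$, and zero elsewhere. This yields

$$\delta_e^2\le1-h_e,\qquad h_e:=\sum_{f\in F\setminus\{e\}}\frac{\langle a_e,a_f\rangle^2}{\Delta_f}.$$

Hence $\delta_e^{-2}\ge1+h_e$, and (10) gives $\sum_eh_e\le2\eta k$.

On the other hand, nonnegativity gives, for $f\in F$,

$$\sum_{e\in G\setminus\{f\}}\langle a_e,a_f\rangle^2\ge\sum_ia_{if}^2(n_i-a_{if}^2)\ge\mu/4.$$

Combining these estimates with (12),

$$2\eta k\ge\frac\mu4\sum_{f\in F}\frac1{\Delta_f}\ge\frac{\mu|F|^2}{4\sum_{f\in F}\Delta_f}\ge\frac{ck}{D\log^2(2D)}.\qquad\square$$

**The lower bound in Theorem 2.** Let $\theta_e=\max_i\pi_e(i)$. Since $\|\pi_e\|^2\le\theta_e$,

$$\min\{\|a_e\|_1,2\}-1\ge(1-\theta_e)/2.$$

The right sides sum to at least $(1-\theta)k/2$, and each is at most $1/2$.

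Put $\gamma=(1-\theta)/4$ and $J=\lceil C_\theta D\log^2(2D)\rceil$. Choose $C_\theta$ so large that $\eta=8/J$ is below both $\gamma$ and the bound in Lemma B.3. If $3J(10J)^d\le\eta k$, the set from Lemma B.2 satisfies every hypothesis of Lemma B.3, a contradiction. Consequently

$$k\le(10J)^{d+2}.$$

This forces $d\to\infty$ as $k\to\infty$, and gives $\log k\le(1+o(1))\,d\log d$. Hence $d\ge(1-o(1))\log k/\log\log k$. □

### B.4 A construction with a matching order of surplus

Fix $\lambda=1/\theta>1$ and an odd integer $q\ge3$. For positive integers $n,L$, put

$$s=\bigl\lceil20q(q+1)(1+\lambda)^2(1+\lambda^q)\bigr\rceil L^2.$$

**The code.** We use the sphere-selection idea of Behrend (1946) and the greedy Gilbert–Varshamov argument. By pigeonholing, some set $U\subseteq[L]^n$ of size at least $L^n/(n^2L^3)$ has constant coordinate sum and constant Euclidean norm.

Regard elements of $U^q$ as words of length $qn$. A Hamming ball of radius $2n$ has at most $2^{qn}L^{2n}$ words. We can therefore choose $N$ words $w_\beta=(w_\beta^g)_{g\in\mathbb Z_q}\in U^q$ at pairwise distance at least $2n$ whenever

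$$N\le L^{(q-2)n}\,2^{-qn}\,(n^2L^3)^{-q}. \tag{13}$$

**The policies.** Index commands by $(\beta,g,p)\in[N]\times\mathbb Z_q\times[s]$, and call $\beta$ the *block*. Normalize the following columns to sum to one:

$$\begin{aligned}
&\text{local:}&&u_{\beta gp}+\frac\lambda s\sum_{p'}u_{\beta,g+1,p'}&&\text{for each }(\beta,g,p),\\
&\text{position:}&&\sum_\beta u_{\beta gp}&&\text{for each }(g,p),\\
&\text{code:}&&\sum_{\beta,p}w_\beta^g(l)\,u_{\beta gp}&&\text{for each }(g,l)\in\mathbb Z_q\times[n].
\end{aligned}$$

Their number exceeds the number of commands by $qs+qn$.

**Proposition B.4.** *These policies are sufficiently scattered.*

*Proof.* Let $y\in\mathcal K^*$, and define

$$M_{\beta g}=\sum_py_{\beta gp},\qquad x_{\beta gp}=y_{\beta gp}+\frac\lambda sM_{\beta,g+1},\qquad X_{\beta g}=\sum_px_{\beta gp},\qquad T_\beta=\sum_gX_{\beta g}.$$

A bar denotes summation over $\beta$. The local columns give $x\ge0$, and the position columns give $\bar y\ge0$. Since $X_{\beta g}=M_{\beta g}+\lambda M_{\beta,g+1}$ and $q$ is odd,

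$$M_{\beta h}=\sum_{j=0}^{q-1}\frac{(-\lambda)^j}{1+\lambda^q}X_{\beta,h+j}. \tag{14}$$

Every coefficient in (14) has absolute value between $(1+\lambda^q)^{-1}$ and 1.

The total mass of $x$ is $(1+\lambda)\mathbf 1^\top y$. If it is zero, then $x=0$, and (14) gives $y=0$. We may therefore assume $\mathbf 1^\top y=1$. We must show that $\|y\|\le1$, with equality only for coordinate vectors.

**Reduction to mass in different blocks.** Let $x_\beta,y_\beta$ be the restrictions to block $\beta$. For fixed $(\beta,g)$, the vectors $x$ and $y$ differ by a constant. Together with $|M_{\beta g}|\le T_\beta$, this gives

$$\langle y_\beta,y_{\beta'}\rangle=\langle x_\beta,x_{\beta'}\rangle+\frac1s\sum_g\bigl(M_{\beta g}M_{\beta'g}-X_{\beta g}X_{\beta'g}\bigr)\ge\langle x_\beta,x_{\beta'}\rangle-\frac{q+1}sT_\beta T_{\beta'}.$$

Summing over ordered pairs of distinct blocks,

$$1-\|y\|^2\ge\Phi-\frac{q+1}s\sum_{\beta\ne\beta'}T_\beta T_{\beta'},\qquad \Phi:=1-\|\bar y\|^2+\sum_{\beta\ne\beta'}\langle x_\beta,x_{\beta'}\rangle\ge0. \tag{15}$$

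Choose $(g,p)$ maximizing $\bar y_{gp}$, and then $\beta_0$ maximizing $x_{\beta gp}$. Put

$$\rho=1-\bar y_{gp},\qquad \sigma=\sum_{\beta\ne\beta_0}x_{\beta gp},\qquad \xi=\sum_{\beta\ne\beta_0}\sum_{h\ne g-1}X_{\beta h},\qquad \tau=\sum_{\beta\ne\beta_0}X_{\beta,g-1}.$$

The two maximal choices give $\Phi\ge\rho+\bar x_{gp}\sigma\ge\rho+(1-\rho)\sigma$.

The total mass of $x$ is $1+\lambda$, while $\bar x_{gp}\ge1-\rho$ and $\bar X_{g-1}\ge\lambda(1-\rho)$. Using also $\sigma\le1+\lambda$, we obtain

$$\xi\le\sigma+(1+\lambda)\rho\le(1-\rho)\sigma+2(1+\lambda)\rho\le2(1+\lambda)\Phi. \tag{16}$$

**The code controls $\tau$.** The code columns give $c^h:=\sum_\beta M_{\beta h}w_\beta^h\ge0$. Words in $U$ have a common coordinate sum, so

$$0\le\langle w_{\beta_0}^h,c^h\rangle\le nL^2\bar M_h.$$

Let $Q\le nL^2$ be their common squared norm, and put

$$\kappa_h(\beta)=\frac{\|w_\beta^h-w_{\beta_0}^h\|^2}{2nL^2}=\frac{Q-\langle w_\beta^h,w_{\beta_0}^h\rangle}{nL^2}\in[0,1].$$

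It follows that $\bigl|\sum_\beta M_{\beta h}\kappa_h(\beta)\bigr|\le\bar M_h$. Substitute (14) and isolate the terms containing $X_{\beta,g-1}$. Since $\kappa_h(\beta_0)=0$,

$$\frac1{1+\lambda^q}\sum_\beta X_{\beta,g-1}\kappa_h(\beta)\le\bar M_h+\xi.$$

Distinct words differ in at least $n$ coordinates outside part $g$. Thus $\sum_{h\ne g}\kappa_h(\beta)\ge1/(2L^2)$ for $\beta\ne\beta_0$. Also $\sum_{h\ne g}\bar M_h\le\rho$. Summing over $h\ne g$ gives

$$\tau\le2L^2(1+\lambda^q)\bigl(\rho+(q-1)\xi\bigr)\le4q(1+\lambda)(1+\lambda^q)L^2\Phi. \tag{17}$$

By (16) and (17),

$$\sum_{\beta\ne\beta'}T_\beta T_{\beta'}\le2(1+\lambda)(\tau+\xi)\le10q(1+\lambda)^2(1+\lambda^q)L^2\Phi.$$

The choice of $s$ and (15) now give $1-\|y\|^2\ge\Phi/2\ge0$. If $\|y\|=1$, then $\rho=\xi=\tau=0$. All blocks other than $\beta_0$ vanish, and $y=u_{\beta_0gp}$. □

**The upper bound in Theorem 2.** Take $L=\lfloor\sqrt n/\log n\rfloor$, so that $s=o(n)$. The logarithm of the right side of (13) is $(\frac{q-2}2+o(1))\,n\log n$. That side therefore exceeds $k$ for some

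$$n=\Bigl(\frac2{q-2}+o(1)\Bigr)\frac{\log k}{\log\log k}.$$

Use $N=\lceil k/(qs)\rceil$ blocks. For large $k$, we can delete the $Nqs-k<qs$ unwanted commands from distinct blocks and renormalize the columns. The new dual cone is a coordinate section of the old one, so scattering is preserved.

Before renormalization, each local column has entries at most 1 and total at least $\lambda$. Its probabilities are therefore at most $\theta$. Every other column has entries at most $L$ and total at least $N-qs$, so its largest probability tends to zero.

The surplus is at most

$$qn+2qs=\Bigl(\frac{2q}{q-2}+o(1)\Bigr)\frac{\log k}{\log\log k}.$$

Since $q$ can be arbitrarily large, Theorem 2 follows. □

## C RECOVERY WITHOUT SCATTERING: PROOF OF THEOREM 3

### C.1 A determinant test

The change of factors below is standard (Fu et al., 2018; Anonymous, 2026). We follow it with multilinearity in place of Hadamard's inequality.

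**Lemma C.1.** *Suppose $\operatorname{rank}\Pi=k$ and $\mathcal K^*\subseteq\operatorname{cone}(\mathcal Y)$, where $\mathcal Y$ is a finite set of vectors with coordinate sum one. Suppose every $k\times k$ matrix with rows in $\mathcal Y$ has determinant of absolute value at most one, with equality only for permutation matrices. Then $\Pi$ identifies the channel.*

*Proof.* Any feasible $W'$ in (1) is invertible. Put $A=(W'^\top)^{-1}W^\top$, so that $\Pi'=A\Pi$. The rows of $A$ lie in $\mathcal K^*$. Stochasticity and full row rank give $\mathbf 1^\top A=\mathbf 1^\top$, so the row sums $s_i>0$ total $k$.

Expand each row as a nonnegative combination of $\mathcal Y$. Multilinearity and the arithmetic–geometric mean inequality give $|\det A|\le\prod_is_i\le1$. The objective equals $\det(WW^\top)/\det(A)^2$, so a minimizer attains equality.

Every selection of generators with positive weight in the expansion is then a permutation matrix. Two permutation matrices cannot differ in exactly one row. Hence each row uses a single generator, and $A$ is a permutation matrix. □

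### C.2 Three policies repair the cyclic blocks

Consider the family (3), and change coordinates by

$$x_{\beta g}=\tfrac13(2y_{\beta g}+y_{\beta,g+1}).$$

This map preserves coordinate sums and has determinant $3^{-N}$. In particular, $\Pi$ has rank $k$.

For $y\in\mathcal K^*$, we have $x\ge0$ and $\bar y_g:=\sum_\beta\omega_\beta y_{\beta g}\ge0$. Moreover, $\sum_\beta\omega_\beta x_{\beta g}=(2\bar y_g+\bar y_{g+1})/3$. Let $\nu_g$ be the probability vector proportional to $(\omega_\beta x_{\beta g})_\beta$, chosen arbitrarily if that vector is zero. Comparing coordinates shows that

$$x=\sum_{g,\beta,\beta'}\bar y_g\,\nu_g(\beta)\,\nu_{g-1}(\beta')\Bigl(\frac{2u_{\beta g}}{3\omega_\beta}+\frac{u_{\beta',g-1}}{3\omega_{\beta'}}\Bigr).$$

In the $x$ coordinates, we may therefore take the generators to be

$$\alpha u_{\beta g}+(1-\alpha)u_{\beta',g-1},\qquad \alpha=\frac{2\omega_{\beta'}}{2\omega_{\beta'}+\omega_\beta}\in[0.5,\,0.68]. \tag{18}$$

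Those with $\beta=\beta'$ are the images of the coordinate vectors. We must show that any $k$ generators have determinant of absolute value at most $3^{-k/3}$, with equality only when they are these $k$ images.

View a generator as an edge joining its two nonzero coordinates. The endpoints determine the generator. If the determinant is nonzero, the graph is therefore simple, and each component has equally many edges and vertices. Each component then contains exactly one cycle. The usual expansion of an incidence determinant along leaves gives three kinds of factors.

**Vertices outside cycles.** Each contributes at most $0.68<3^{-1/3}$.

**Cycles of length $\ell\ge4$.** The determinant of a cycle has two terms, and each edge gives one of its entries to each term. By Hölder's inequality, its absolute value is at most

$$\prod_{j=1}^{\ell}\bigl(\alpha_j^\ell+(1-\alpha_j)^\ell\bigr)^{1/\ell}\le(0.68^4+0.32^4)^{\ell/4}<0.69^\ell<3^{-\ell/3}.$$

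**Triangles.** A triangle has one vertex $(\beta_g,g)$ for each $g\in\mathbb Z_3$. By (18), it contributes

$$\frac{9\prod_g\omega_{\beta_g}}{\prod_g(2\omega_{\beta_{g-1}}+\omega_{\beta_g})}\le\frac13,$$

because $2a+b\ge3a^{2/3}b^{1/3}$. Equality requires the three weights to agree. The weights of different blocks are distinct, so the triangle must lie in one block.

The product of all factors is thus at most $3^{-k/3}$, with equality only for the $N$ block triangles. Lemma C.1 proves that (3) identifies the channel. Its last three policies have probabilities at most $17/33<2/3$.

### C.3 Other sizes and the lower bound

A sufficiently scattered family also satisfies the hypotheses of Lemma C.1. Take the extreme rays of $\mathcal K^*$, normalized to sum one. They have norm at most one, with equality only for coordinate vectors, so Hadamard's inequality applies.

The hypotheses are preserved when two families are placed on disjoint command sets. The dual cone is then a product, and every nonzero determinant of generators factors into one determinant from each family.

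For $k\ge10$ not divisible by three, combine (3) with the four-command or five-command family of Theorem 1. Each of these has surplus four, giving $k+7$ policies. For $k=4,5,7,8$, Theorem 1 already gives fewer than $k+7$.

Finally, suppose $m\le k$ and every probability is at most $2/3$. Repeat columns of $\Pi$, if necessary, to obtain a $k\times k$ matrix $S$. Hadamard's inequality gives $|\det S|<1$. The channel $S^\top W$ fits the frequencies exactly with pure policies, and its objective in (1) is strictly smaller than that of $W$. This proves Theorem 3. □
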